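\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,amsfonts}
\newcommand{\qedwhite}{\hfill\ensuremath{\Box}}
\newtheorem{assumption}{Assumption}
\newcommand{\oq}{\overline{\mathcal{Q}}}
\newcommand{\ob}{\overline{\mathcal{B}}}
\newcommand{\ow}{\overline{\omega}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Stability of Deception in Oligopoly Games via a One-Period Estimate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In model-free Nash equilibrium seeking, a firm that copies a competitor's probing signal can steer the market toward a profit of its own choosing. Tang, Krstic and Poveda \cite{oligopoly} showed that, in an $N$-player oligopoly, this mechanism converges locally and exponentially to a small neighborhood of a deceptive equilibrium. Their theorem assumes attainable target profits, slow adaptation, and small, fast probing signals with distinct commensurate frequencies. Its proof calls on a singular perturbation theorem, a robustness theorem and an averaging theorem. We give a short, self-contained proof that uses none of the three. An eigenvalue argument shows that one matrix $M$ is Hurwitz. Over one probing period $h$, the closed loop acts as $I+hM$ up to a small error, and an induction on the periods concludes. Under the same hypotheses, the proof covers all games with quadratic costs, and the amplitude term in its error bound is quadratic rather than linear.

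\keywords{Nash equilibrium seeking \and Deception \and Practical stability.}
\end{abstract}

\section{Introduction}
\subsection{Motivation}
Firms without a model of their market can still learn equilibrium prices. In the Nash equilibrium seeking (NES) scheme of Frihauf, Krstic and Ba\c{s}ar \cite{frihauf}, each firm adds a sinusoid to its price and correlates it with its measured profit. Tang, Javed, Chen, Krstic and Poveda \cite{deception} discovered that this scheme can be exploited. A player who injects a rival's sinusoid into its own action biases the rival's gradient estimate, and it can tune the bias with an integrator until its own payoff reaches a target. Stochastic \cite{stochastic} and geometric \cite{nonholonomic} forms of deception have since been studied.

This paper concerns the main result of \cite{oligopoly}, Theorem~1 there, which establishes local practical exponential stability for oligopolies whose firms use different gains and amplitudes. Its proof follows \cite{deception}. One forms the averaged system and discards its amplitude-dependent term. Singular perturbation theory is applied to what remains, through a reduced system and a boundary layer system. A robustness theorem then restores the discarded term, and an averaging theorem leads back to the true dynamics (see \cite[Chs.~9--11]{khalil} for these three results). The stochastic analysis in \cite{stochastic} has the same structure, with the implicit function theorem in place of the robustness step. These are the closest arguments known to us.

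\subsection{Our Contributions}
We prove \cite[Theorem~1]{oligopoly} with the same hypotheses and the same order of quantifiers, working directly with the true trajectory. No auxiliary differential equation is analyzed, and the only change of variables is a translation. Besides calculus and local existence for ODEs, we use two facts of linear algebra: eigenvalues depend continuously on the matrix, and the powers of a matrix with spectral radius below one decay geometrically.

The underlying ideas are classical. Lemma~\ref{lem:hurwitz} is an instance of the criterion for low-gain integral control of Davison \cite{davison} and Morari \cite{morari}, and our use of a transfer matrix comes from that literature; see \cite{simpson} for a nonlinear version. Aeyels and Peuteman \cite{aeyels} obtained averaging results from a decrease at sampled times. For extremum seeking, one-period recursions appear in \cite{wildhagen}, and a different way around the averaging theorem, based on time delays, appears in \cite{yang}. Lemma~\ref{lem:mean} is the mean value computation of \cite{oligopoly}, with its cancellations made explicit. Our contribution is the resulting proof, which reduces the whole theorem to one scalar recursion. None of these works is invoked in it.

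\section{System Model and Oligopoly Formulation}
We recall the model of \cite{oligopoly}. We write $[N]=\{1,\dots,N\}$, $e_j$ for the $j$-th unit vector, and $|\cdot|$ for the Euclidean norm and its induced matrix norm. A matrix is \emph{Hurwitz} if all its eigenvalues have negative real part.

\subsection{The Oligopoly}
Firm $i\in[N]$ sets a price $x_i$. Its cost is the negative of its profit:
\begin{equation}\label{cost}
J_i(x)=-\frac{R_{\|}}{R_i}\Bigl(S_d-\frac{x_i}{\overline{R}_i}+\sum_{j\ne i}\frac{x_j}{R_j}\Bigr)(x_i-m_i).
\end{equation}
The parameters are the total demand $S_d$, the marginal costs $m_i$ and the consumer resistances $R_i>0$, with $1/R_{\|}=\sum_j 1/R_j$ and $1/\overline{R}_i=\sum_{j\ne i}1/R_j$. We will use only that $J_i$ is a polynomial of degree at most two. Its constant Hessian is denoted by $Q_i$.

\subsection{NES with Deception}
Label the firms so that the deceivers are $1,\dots,n$. Deceiver $i$ targets a set $\mathcal{D}_i\subset[N]\setminus\{i\}$, and we put $\mathcal{D}_i=\emptyset$ and $\delta_i=0$ for $i>n$. The closed loop is
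\begin{subequations}\label{dyn}
\begin{align}
x_i&=u_i+a_i\sin(\omega_it)+\delta_i\sum_{j\in\mathcal{D}_i}a_j\sin(\omega_jt), && i\in[N],\label{dynx}\\
\dot u_i&=-\frac{2k_i}{a_i}J_i(x)\sin(\omega_it), && i\in[N],\\
\dot\delta_i&=\varepsilon\,\phi_i(x),\qquad \phi_i(x):=\varepsilon_i\bigl(J_i(x)-J_i^{\mathrm{ref}}\bigr), && i\in[n].
\end{align}
\end{subequations}
Its state is $\zeta=(u,\delta)\in\R^N\times\R^n$. The gains $k_i,\varepsilon_i>0$ and the targets $J_i^{\mathrm{ref}}$ are fixed. The parameters to be tuned are $\varepsilon>0$, the amplitudes $a_i>0$, and the frequency scale $\omega$ below. We set $K=\diag(k_1,\dots,k_N)$ and $\bar a=\max_i a_i$.

\begin{assumption}\label{ass}
We have $\omega_i=\omega\ow_i$, where $\omega>0$ and $\ow_1,\dots,\ow_N$ are fixed, distinct, positive rational numbers.
\end{assumption}

Let $\mathcal{K}_j=\{i\in[n]:j\in\mathcal{D}_i\}$ be the set of deceivers of firm $j$. Grouping \eqref{dynx} by frequency gives $x=u+\mu(\omega t,\delta)$, where
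\begin{equation}\label{mu}
\mu(\tau,\delta)=\sum_{j=1}^N a_j\sin(\ow_j\tau)\,v_j(\delta),\qquad
v_j(\delta)=e_j+\sum_{i\in\mathcal{K}_j}\delta_ie_i .
\end{equation}
By Assumption~\ref{ass}, the functions $\sin(\ow_j\tau)$ have a common period $T>0$. Thus \eqref{dyn} takes the form
\[
\dot\zeta=F(\omega t,\zeta),
\]
where $F$ is smooth, $T$-periodic in its first argument, and independent of $\omega$.

\section{Main Results}
\subsection{Stability}
Under deception, firm $i$ probes its cost in the direction $v_i(\delta)$ instead of $e_i$. The corresponding derivatives are affine in $u$, so they define a matrix $\oq(\delta)$ and a vector $\ob(\delta)$:
\begin{equation}\label{gamma}
\gamma_i(u,\delta):=v_i(\delta)^\top\nabla J_i(u),\qquad
\gamma(u,\delta)=\oq(\delta)u+\ob(\delta).
\end{equation}
For the costs \eqref{cost}, these are the $\oq$ and $\ob$ of \cite{oligopoly}. Our first lemma compares the mean of $F$ over a period with the polynomial map
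\[
f(u,\delta):=\bigl(-K\gamma(u,\delta),\ \varepsilon\phi(u)\bigr).
\]

\begin{lemma}\label{lem:mean}
Under Assumption~\ref{ass}, the mean $\overline F(\zeta):=\frac1T\int_0^TF(\tau,\zeta)\,d\tau$ satisfies
\[
\overline F(\zeta)=f(\zeta)+\bigl(0,\varepsilon p(\delta)\bigr),\qquad
p_i(\delta)=\frac{\varepsilon_i}{4}\sum_{j=1}^Na_j^2\,v_j(\delta)^\top Q_iv_j(\delta).
\]
\end{lemma}
\begin{proof}
Since $\mu$ is odd in $\tau$, the identity
\[
J_i(u+\mu)=\bigl[J_i(u)+\tfrac12\mu^\top Q_i\mu\bigr]+\mu^\top\nabla J_i(u)
\]
splits the cost into its even and odd parts. Odd periodic functions have mean zero, and $\sin(\ow_i\tau)\sin(\ow_j\tau)$ has mean $\frac12$ if $i=j$ and $0$ otherwise. Hence only the odd part contributes to the mean of $J_i(u+\mu)\sin(\ow_i\tau)$, which by \eqref{mu} equals $\frac{a_i}{2}\gamma_i(u,\delta)$. Only the even part contributes to the mean of $J_i(u+\mu)$, which equals $J_i(u)+\frac14\sum_ja_j^2v_j^\top Q_iv_j$.\qedwhite
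\end{proof}

The hypothesis on the targets is that of \cite{deception,oligopoly}. On the open set
\[
\Delta=\{\delta\in\R^n:-K\oq(\delta)\text{ is Hurwitz}\},
\]
let $g(\delta)=-\oq(\delta)^{-1}\ob(\delta)$, so that $\gamma(g(\delta),\delta)=0$.

\begin{definition}\label{def:att}
The target vector $J^{\mathrm{ref}}$ is attainable, written $J^{\mathrm{ref}}\in\Omega$, if for some $\delta^*\in\Delta$ we have $\phi(g(\delta^*))=0$ and the Jacobian $D(\phi\circ g)(\delta^*)$ is Hurwitz.
\end{definition}

This Jacobian is the transpose of the matrix $\Lambda(\delta^*)$ in \cite[Definition~2]{oligopoly}, so the two definitions agree. Fix any such $\delta^*$, and put $u^*=g(\delta^*)$ and $\zeta^*=(u^*,\delta^*)$. Then $f(\zeta^*)=0$ and
\[
M:=Df(\zeta^*)=\begin{bmatrix}A&B\\ \varepsilon C&0\end{bmatrix},
\]
where $A=-K\oq(\delta^*)$, $B=-KD_\delta\gamma(\zeta^*)$ and $C=D\phi(u^*)$ do not depend on $\varepsilon$.

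\begin{lemma}\label{lem:hurwitz}
If $J^{\mathrm{ref}}\in\Omega$, there is $\varepsilon^*>0$ such that $M$ is Hurwitz for all $\varepsilon\in(0,\varepsilon^*)$.
\end{lemma}
\begin{proof}
Since $A$ is Hurwitz, $G(z):=C(zI-A)^{-1}B$ is continuous on $\re z\ge0$ and vanishes at infinity, so $|G(z)|\le\beta$ there for some $\beta>0$. Differentiating $\gamma(g(\delta),\delta)=0$ gives $Dg(\delta^*)=-A^{-1}B$. Hence $G(0)=D(\phi\circ g)(\delta^*)$ is Hurwitz. By continuity, there is $\varepsilon^*>0$ such that $G(z)$ is Hurwitz whenever $|z|<\varepsilon^*\beta$.

Let $0<\varepsilon<\varepsilon^*$, and suppose that $M$ has an eigenvalue $z$ with $\re z\ge0$ and eigenvector $(y,w)$. The first block row gives $y=(zI-A)^{-1}Bw$, so $w\ne0$. The second then gives $\varepsilon G(z)w=zw$. It follows that $|z|\le\varepsilon\beta$, so $G(z)$ is Hurwitz. But $G(z)$ has the eigenvalue $z/\varepsilon$, a contradiction.\qedwhite
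\end{proof}

We now prove \cite[Theorem~1]{oligopoly}, with its convergence estimate written out.

\begin{theorem}\label{thm}
Consider \eqref{dyn} with the costs \eqref{cost}, or with any quadratic costs. Suppose that Assumption~\ref{ass} holds and $J^{\mathrm{ref}}\in\Omega$. Then there is $\varepsilon^*>0$ such that each $\varepsilon\in(0,\varepsilon^*)$ admits constants $a^*,\rho,\lambda,c_0,c_1>0$ with the following property. For all $a_1,\dots,a_N\in(0,a^*)$ there are $\omega^*,c_2>0$ such that, for all $\omega>\omega^*$, every solution with $|\zeta(0)-\zeta^*|\le\rho$ exists for all $t\ge0$ and satisfies
\begin{equation}\label{main}
|\zeta(t)-\zeta^*|\le c_0e^{-\lambda t}|\zeta(0)-\zeta^*|+c_1\bar a^2+\frac{c_2}{\omega},
\qquad\text{where}\quad c_1\bar a^2+\frac{c_2}{\omega}\le\bar a .
\end{equation}
In particular, $\zeta(t)$ approaches an $\mathcal{O}(\frac1\omega+\max_ia_i)$-neighborhood of $\zeta^*$ exponentially fast.
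\end{theorem}
\begin{proof}
Take $\varepsilon^*$ from Lemma~\ref{lem:hurwitz}, fix $\varepsilon\in(0,\varepsilon^*)$, and translate the state so that $\zeta^*=0$.

\smallskip\noindent\emph{Step 1: the norm.}
Since $M$ is Hurwitz, for some small $h_0>0$ the matrix $P=I+h_0M$ has spectral radius less than some $\theta\in(0,1)$. The norm $\|y\|:=\sum_{j\ge0}\theta^{-j}|P^jy|$ satisfies $\|Py\|\le\theta\|y\|$ and $|y|\le\|y\|\le\kappa|y|$ for some $\kappa$. Put $\lambda=(1-\theta)/(2h_0)$. Writing $I+hM=(1-\frac{h}{h_0})I+\frac{h}{h_0}P$, we obtain
\begin{equation}\label{contract}
\|(I+hM)y\|\le(1-2\lambda h)\|y\|\qquad\text{for }0<h\le h_0 .
\end{equation}
Note that $\lambda h<\frac12$ in this range.

\smallskip\noindent\emph{Step 2: the parameters.}
Let $\mathbb{U}=\{\zeta:\|\zeta\|\le1\}$. By Lemma~\ref{lem:mean} and Taylor's formula for $f$, there is $c>0$, independent of the amplitudes and of $\omega$, such that
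\begin{equation}\label{taylor}
\|\overline F(\zeta)-M\zeta\|\le c\,(\|\zeta\|^2+\bar a^2)\qquad\text{for }\zeta\in\mathbb{U}.
\end{equation}
Set $r=\min\{\frac12,\frac{\lambda}{c}\}$, $a^*=r$ and $\rho=r/\kappa$, and fix $a_1,\dots,a_N\in(0,a^*)$. As $F$ is smooth and periodic in $\tau$, some $L>0$ is both a bound for $F$ and a Lipschitz constant for $F$ in $\zeta$, on $\R\times\mathbb{U}$ and in the norm $\|\cdot\|$. It does not depend on $\omega$. Define
\[
h=\frac{T}{\omega},\qquad \eta=\frac{c\bar a^2+L^2h}{\lambda}.
\]
Because $c\bar a^2/\lambda<\bar a$, there is $\omega^*$ such that all $\omega>\omega^*$ satisfy
\begin{equation}\label{small}
h\le h_0\qquad\text{and}\qquad\eta+Lh\le\bar a<r .
\end{equation}

\smallskip\noindent\emph{Step 3: one period.}
Suppose that the solution exists up to time $\ell h$ and that $\zeta_\ell:=\zeta(\ell h)$ satisfies $\|\zeta_\ell\|\le r$. This holds for $\ell=0$ by the choice of $\rho$. The speed in $\mathbb{U}$ is at most $L$, and $r+Lh<2r\le1$. So the solution cannot reach the boundary of $\mathbb{U}$ during $[\ell h,(\ell+1)h]$. It therefore exists on this interval, with $\|\zeta(t)-\zeta_\ell\|\le Lh$. The interval is one full period of $t\mapsto F(\omega t,\zeta_\ell)$, so
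\begin{equation}\label{euler}
\|\zeta_{\ell+1}-\zeta_\ell-h\overline F(\zeta_\ell)\|
=\Bigl\|\int_{\ell h}^{(\ell+1)h}\!\bigl[F(\omega t,\zeta(t))-F(\omega t,\zeta_\ell)\bigr]dt\Bigr\|\le L^2h^2 .
\end{equation}
Combining \eqref{contract}, \eqref{taylor} and \eqref{euler}, and then using $c\|\zeta_\ell\|\le\lambda$, we get
\begin{align}
\|\zeta_{\ell+1}\|&\le(1-2\lambda h)\|\zeta_\ell\|+hc\,(\|\zeta_\ell\|^2+\bar a^2)+L^2h^2\notag\\
&\le(1-\lambda h)\|\zeta_\ell\|+\lambda h\,\eta .\label{rec}
\end{align}
The last expression is a convex combination of two numbers that are at most $r$. Hence $\|\zeta_{\ell+1}\|\le r$. By induction, the solution exists for all $t\ge0$, and
\[
\|\zeta_\ell\|\le(1-\lambda h)^\ell\|\zeta_0\|+\eta\qquad\text{for all }\ell\ge0 .
\]
For $t\in[\ell h,(\ell+1)h]$ we have $(1-\lambda h)^\ell\le e^{\lambda h}e^{-\lambda t}\le2e^{-\lambda t}$, and so
\[
|\zeta(t)|\le\|\zeta_\ell\|+Lh\le2\kappa e^{-\lambda t}|\zeta(0)|+\eta+Lh .
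\]
Together with \eqref{small}, this is \eqref{main} with $c_0=2\kappa$, $c_1=c/\lambda$ and $c_2=T(L+L^2/\lambda)$.\qedwhite
\end{proof}

\subsection{Intuition Behind the Proof}
Recursion \eqref{rec} shows the role of each parameter. A small $\varepsilon$ yields a contraction of $2\lambda h$ per period, half of which absorbs the nonlinearity. The other half balances two errors: the bias $c\bar a^2h$ that probing adds to the measured costs, and the error $L^2h^2$ made by freezing the state for one period.

The bias generally moves the zero of $\overline F$ away from $\zeta^*$. This complicates the classical route, because the infinite-horizon part of the averaging theorem \cite[Theorem~10.4]{khalil} asks for an exponentially stable equilibrium of the averaged system (compare \cite[Remark~5]{stochastic}). Recursion \eqref{rec} needs only that $\overline F(\zeta^*)$ is small, so the displaced equilibrium never has to be found.

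\begin{remark}
The parity argument in Lemma~\ref{lem:mean} is what permits arbitrary ratios between the amplitudes. Judged by size alone, the term $\mu^\top Q_i\mu$ would contribute $\mathcal{O}(\bar a^2/a_i)$ to the mean of $\dot u_i$, which need not be small. By parity it contributes nothing, even at resonances such as $\omega_i=\omega_j+\omega_k$.
\end{remark}

\begin{remark}
The constants $\rho$ and $\lambda$ depend on $\varepsilon$, as the statement in \cite{oligopoly} allows, but not on the amplitudes or on $\omega$. The constant $c_2$ depends on the amplitudes through the factors $1/a_i$ in \eqref{dyn}. The $\mathcal{O}$-term in Theorem~\ref{thm} does not conceal this dependence, since the radius of the limiting neighborhood is at most $\max_ia_i$.
\end{remark}

\section{Conclusion}
For quadratic games with attainable targets and suitably tuned parameters, the local practical stability of deceptive NES follows from a parity computation, an eigenvalue argument and a scalar recursion. This recovers the oligopoly theorem of \cite{oligopoly} in full, including unequal gains and amplitudes. The result remains local, and our constants are conservative. It would be of interest to use the specific form of \eqref{cost} to estimate the region of attraction.

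\end{document}
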